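# Pivotal generators and the existence and stability of mixed equilibria in a stochastic electricity spot market model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic equilibrium problem with equilibrium constraints (EPEC) of Henrion and Römisch, in which generators bid quadratic cost functions before a random demand is dispatched over a lossless transport network with $N$ nodes. The quadratic bid coefficients are fixed or confined to compact sets of positive numbers, and solutions are taken in mixed strategies of bounded support. For every network and every almost surely feasible demand distribution, the problem without a bid cap has a solution if and only if, almost surely, no generator is pivotal. Equilibrium prices then exceed the largest linear cost coefficient by $O(NW)$, where $W$ bounds the spread of the bid and cost curves. This order is attained.

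Both the existence and the price bound follow from an estimate for capped markets (Theorem 2.2). If the cap lies far enough above the costs, the energy sold in the upper half of the range between costs and cap is at most $e^{O(\sqrt N)}$ times the expected pivotal energy. This order is attained too, so that $e^{\Theta(\sqrt N)}$ sampled scenarios are sufficient, and in the worst case necessary, to detect high prices. The existence criterion fails if Kirchhoff's loop law is added to the model.

**Keywords:** Electricity markets, stochastic EPEC, mixed equilibrium, pivotal supplier, existence, stability, scenario approximation.

## 1 Introduction

Henrion and Römisch [10] proposed the following model of an electricity spot market:

$$\max_{\alpha_i,\beta_i}\Big\{\mathbb E\big[(\alpha_i-\gamma_i)q_i+(2\beta_i-\delta_i)q_i^2\big]\ \Big|\ 0\in\binom{\alpha+2[\operatorname{diag}\beta]q}{0}+N_{G(d)}(q,y)\ \text{a.s.}\Big\}\quad(i=1,\dots,N).\tag{SEPEC}$$

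Generator $i$ has the cost $\gamma_iq_i+\delta_iq_i^2$ and bids $\alpha_iq_i+\beta_iq_i^2$. A random demand vector $d$ is then revealed, and an independent system operator (ISO) selects the cheapest generation $q$ and flow $y$ in a polyhedron $G(d)$. Building on Outrata [14], the authors of [10] derive M-stationarity conditions for finitely many scenarios and $\beta=\delta$ (*partial bidding*), and they solve them for two nodes. They name the existence and stability of solutions as open problems.

There are two obstacles to existence. First, the profits are not concave, and a pure solution can be missing even for two nodes and two scenarios (Example 4.5). We therefore admit mixed strategies of bounded support. Second, the bids are unbounded. A cap on $\alpha$ produces a mixed equilibrium by a standard theorem, but that equilibrium may be an artefact of the cap. The substantial question is when competition alone keeps the bids bounded, and at which level.

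We answer it under the assumption that each $\beta_i$ ranges over a compact set of positive numbers. This includes partial bidding. Let $c$ be the largest $\gamma_i$, and let $W$ be the largest possible value of $2\beta_iq_i$ and $\delta_iq_i$. A generator is *pivotal* at $d$ if $d$ cannot be served without it.

**Theorem 1.1** *In the setting of Section 2, (SEPEC) has a solution in mixed strategies of bounded support if and only if, almost surely, no generator is pivotal. In this case, every such solution almost surely sells all energy at prices not exceeding $c+161NW$.*

Apart from feasibility, nothing is assumed about the graph, the capacities or the distribution of $d$.

An arbitrarily small change of the distribution can destroy the condition of Theorem 1.1, so we prove a quantitative version. Let $\varepsilon$ be the expected energy that cannot be served when one generator is removed, summed over the generators. Impose the cap $\alpha_i\le c+M$, and let $Y(m)$ be the expected energy sold by bids with $\alpha_i>c+m$. We show that every equilibrium satisfies

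$$Y(m)\le 4\varepsilon\Big(\frac Mm\Big)^2\exp\Big(24\sqrt{N\log(eM/m)}\Big)\qquad(160NW\le m\le M).\tag{1}$$

The numerical constants are not optimized. However, the order $NW$, the power 2 and the order of the square root are all best possible (Proposition 4.3). In particular, an event of probability $e^{-\Theta(\sqrt N)}$ can lift all prices, in all scenarios and all equilibria, from nearly zero to half the cap. By contrast, the interior two-node solution in [10] has bids that depend on the distribution only through its mean.

Hu and Ralph [11] obtain pure equilibria for special deterministic markets and show that congestion can destroy them. Mixed equilibria in network markets with bounded bids are treated by Escobar and Jofré [4]. For stochastic multi-leader games, existence has been proved under convexity conditions in a Cournot model [3], and convergence of sampled equilibria is studied in [16].

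The role of pivotal suppliers at a single node is classical [5]. On networks, the closest existence results and price bounds known to us are those of Lin and Bitar [12]; see also [15]. In [12] loop flows are allowed and the bid format is different. The demand is known, the ISO moves simultaneously with the generators, and no supplier may be pivotal within its own node. Random demand and the leader-follower order of moves are left open there.

The idea of undercutting the highest bid comes from the theory of Bertrand competition [9]. Bounded support is needed already in that setting [2]. Babaioff, Lucier and Nisan [1] discovered that the effect of captive buyers spreads through a network in which each market has at most two sellers; see [8] for recent complexity results. Our lower bounds build on this observation. Here, however, many generators can share one reserve, and sloped bids allow the highest bidder to keep selling because of rivals just below him. Undercutting then gives no immediate contradiction. It gives an integral inequality that looks slightly ahead (Proposition 3.4), and we derive (1) by solving this inequality.

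## 2 The spot market model and its solutions

Let $B$ be the incidence matrix of an oriented graph with $N$ nodes, and let $\hat q\ge0$, $\hat q\neq0$, and $\hat y\ge0$ be the generation and line capacities. A node with $\hat q_i=0$ has no generation. As in [10], put

$$G(d):=\{(q,y)\mid q+By\ge d,\ 0\le q\le\hat q,\ -\hat y\le y\le\hat y\}.$$

The demand has an arbitrary Borel distribution $P$ on $\mathbb R^N$ such that $G(d)\ne\emptyset$ almost surely. Negative components represent a net infeed.

The cost coefficients satisfy $\gamma_i,\delta_i\ge0$. A *bid* is a pair $x_i=(\alpha_i,\beta_i)\in[0,\infty)\times T_i$, where $T_i\subset(0,\infty)$ is nonempty and compact. We call $\alpha_i$ its *intercept*. Partial bidding is the case $T_i=\{\delta_i\}$. We set

$$W:=\max_i\ \hat q_i\max\{2\max T_i,\ \delta_i\}.$$

One bid is *lower* than another if its marginal curve $\alpha_i+2\beta_iq_i$ is nowhere larger on $[0,\hat q_i]$. Equality is allowed.

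The ISO solves

$$\min\Big\{\sum_i(\alpha_iq_i+\beta_iq_i^2)\ \Big|\ (q,y)\in G(d)\Big\}.\tag{2}$$

By strict convexity, the optimal generation $q(x,d)$ is unique. Generator $i$ is paid the price $\pi_i=\alpha_i+2\beta_iq_i$. Its profit $\varphi_i=(\alpha_i-\gamma_i)q_i+(2\beta_i-\delta_i)q_i^2$ satisfies

$$(\alpha_i-\gamma_i-W)\,q_i\le\varphi_i\le(\alpha_i-\gamma_i+W)\,q_i.\tag{3}$$

**Definition 2.1** *Let the bids be drawn independently of each other and of $d$, with compactly supported distributions $\mu_1,\dots,\mu_N$. These form a* solution *if, for each $i$, every bid in the support of $\mu_i$ maximizes the expected profit of $i$. A* solution with cap $\bar\alpha$ *is defined in the same way, with all bids restricted to $\alpha_i\le\bar\alpha$.*

A solution is also a solution with any sufficiently large cap.

For a set $A$ of nodes, write $s(A)=\sum_{j\in A}s_j$, and let $\partial A$ be the set of lines with exactly one end in $A$. The function $h(A):=d(A)-\hat y(\partial A)$ is supermodular. By the max-flow min-cut theorem,

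$$U(s):=\max_A\,[h(A)-s(A)]\ \ge 0$$

is the least total load that must be shed if the generation capacities are $s$. For a nonempty set $L$ of generators and $i\in L$, let $g_i^L(d)$ be this shortfall when only the generators in $L\setminus\{i\}$ are available. Put

$$\varepsilon_L:=\sum_{i\in L}\mathbb E\,g_i^L(d).$$

We omit $L$ when it consists of all nodes. Thus $i$ is pivotal if $g_i(d)>0$, and the condition of Theorem 1.1 reads $\varepsilon=0$.

The following form of (1) allows expensive generators to be left out of the count.

**Theorem 2.2** *Let $L$ be a set of $n\ge1$ generators with $\gamma_i\le c$ for $i\in L$. For every solution with cap $c+M$ and all $m$ with $160nW\le m\le M$,*

$$Y(m):=\sum_{i\in L}\mathbb E\big[q_i\mathbf 1_{\{\alpha_i>c+m\}}\big]\le4\varepsilon_L\Big(\frac Mm\Big)^2\exp\Big(24\sqrt{n\log(eM/m)}\Big).$$

The next section is concerned with its proof.

## 3 On the energy sold at high bids

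We begin with a description of the dispatch. It is a version of the level set property of separable convex optimization under submodular constraints (see [6]), and we include a proof. Define the supply function of a bid and the residual demand of generator $i$ by

$$S_j(\pi):=\min\Big\{\hat q_j,\frac{(\pi-\alpha_j)_+}{2\beta_j}\Big\},$$

$$R_i(s):=\Big(\max_{A\ni i}\,[h(A)-s(A\setminus\{i\})]-\max_{A\not\ni i}\,[h(A)-s(A)]\Big)_+ .$$

Note that $R_i(s)$ does not depend on $s_i$, and that $R_i(s)\le U(s-s_ie_i)$.

**Lemma 3.1** *The function $R_i$ is nonincreasing. If $\lambda\ge0$ is a multiplier of the constraint $q+By\ge d$ in (2), then $q_i=S_i(\lambda_i)=R_i(S(\lambda_i))$. Moreover,*

$$q_i=\max_{\pi\ge0}\ \min\{S_i(\pi),R_i(S(\pi))\},\qquad\sum_iq_i=U(0).\tag{4}$$

**Proof.** Let $s\le s'$. Let $A\ni i$ attain the first maximum in $R_i(s')$, and let $A'\not\ni i$ attain the second maximum in $R_i(s)$. By supermodularity and $s\le s'$,

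$$h(A)-s'(A\setminus\{i\})+h(A')-s(A')\le h(A\cup A')-s\big((A\cup A')\setminus\{i\}\big)+h(A\cap A')-s'(A\cap A').$$

This gives $R_i(s')\le R_i(s)$.

The optimality conditions for (2) say three things. We have $q_j=S_j(\lambda_j)$. Every line whose ends have different multipliers is saturated towards the larger one. The demand constraint is binding wherever $\lambda_j>0$. Summing the demand constraints, we obtain $q(A)\ge h(A)$ for all $A$, with equality for every upper level set of $\lambda$ contained in $\{\lambda>0\}$. Since $q$ vanishes outside $\{\lambda>0\}$, this proves the second identity in (4).

Put $s=S(\lambda_i)$. For all $A$,

$$h(A)-s(A)\le q(A)-s(A)\le\sum_j(q_j-s_j)_+ .$$

Equality holds throughout for $A=\{\lambda>\lambda_i\}$. If $\lambda_i>0$, it also holds for $A=\{\lambda\ge\lambda_i\}$, and so $R_i(s)=s_i=q_i$. If $\lambda_i=0$, then $s=0$ and $R_i(s)=0=q_i$. Hence the nondecreasing function $S_i$ and the nonincreasing function $R_i\circ S$ meet at height $q_i$, which proves (4). ∎

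**Corollary 3.2** *The dispatch has the following properties.*

- **(D1)** *The total output does not depend on the bids.*
- **(D2)** *If a generator lowers its bid, its own output does not decrease and no other output increases.*
- **(D3)** *Always $q_i\ge g_i$. If $i\in L$ and $\alpha_j+W\le\alpha_i$ for all $j\in L\setminus\{i\}$, then $q_i\le g_i^L$.*
- **(D4)** *If $\alpha_j+W\le b$, then $q_j$ does not change when rival bids with intercept at least $b$ are replaced by other such bids.*
- **(D5)** *For feasible demands, $q(x,d)$ is continuous, and $|q_i(x,d)-q_i(x,d')|\le2\|d-d'\|_1$.*

**Proof.** (D1), (D2) and (D5) follow from (4), where the maximum can be restricted to a fixed compact interval for bounded bids.

The first part of (D3) follows from $h(A)-\hat q(A\setminus\{i\})\le q(A)-\hat q(A\setminus\{i\})\le q_i$. For the second part, $S_i(\pi)=0$ if $\pi\le\alpha_i$. For larger $\pi$, all generators in $L\setminus\{i\}$ offer their full capacity, so that $R_i(S(\pi))\le g_i^L$.

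In (D4), $S_j$ is constant on $[b,\infty)$. The maximum in (4) may thus be restricted to $\pi\le b$, where the replaced bids offer nothing. ∎

The next lemma is the key deterministic step. Whatever a generator could sell at a high bid is either pivotal energy, or it is matched by what its rivals could gain through *unilateral* undercutting. For $b\ge W$ put $x_j^b:=(b-W,\beta_j)$. We suppress the argument $d$.

**Lemma 3.3** *Let $i\in L$ and $\alpha_i\ge b\ge W$. Let $x_i$ be lower than the bid $x_i'$, and put $H:=\{j\in L\setminus\{i\}\mid\alpha_j>\alpha_i'-W\}$. Then*

$$q_i(x_i',x_{-i})\le g_i^L+\sum_{j\in H}\big[q_j(x_j^b,x_{-j})-q_j(x)\big].$$

**Proof.** Let $x'=(x_i',x_{-i})$, and let $x''$ arise from $x'$ by replacing $x_j$ with $x_j^b$ for all $j\in H$. These bids are lowered, because $\alpha_i'\ge\alpha_i\ge b$. By (D3), $q_i(x'')\le g_i^L$. By (D2), no output outside $H$ increases on passing from $x'$ to $x''$. Hence (D1) yields

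$$q_i(x')-g_i^L\le\sum_{j\in H}[q_j(x'')-q_j(x')].$$

Let $j\in H$. Then $q_j(x')\ge q_j(x)$ by (D2). Furthermore, (D4) and (D2) give

$$q_j(x'')=q_j(x_i,x''_{-i})\le q_j(x_j^b,x_{-j}).$$

The assertion follows. ∎

Now fix a solution as in Theorem 2.2. Write $a_j:=\alpha_j-c$, and let $Q_j(x_j)$ be the expected output of generator $j$ when it bids $x_j$. Suppose that $j\in L$, that $x_j\in\operatorname{supp}\mu_j$, and that $\tilde x_j$ is a lower bid with $\tilde a_j>W$. Optimality of $x_j$ and (3) imply

$$Q_j(\tilde x_j)\le\frac{\alpha_j-\gamma_j+W}{\tilde\alpha_j-\gamma_j-W}\,Q_j(x_j)\le\frac{a_j+W}{\tilde a_j-W}\,Q_j(x_j).\tag{5}$$

This is the only consequence of optimality used in this section.

Let $\nu$ be the finite measure on $(-\infty,M]$ given by

$$\nu(E):=\sum_{j\in L}\mathbb E\big[q_j\mathbf 1_{\{a_j\in E\}}\big],$$

so that $Y(p)=\nu((p,M])$. For $i\in L$, define $b_i$ by requiring that $b_i+2W$ be the largest value of $a_i$ on $\operatorname{supp}\mu_i$.

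**Proposition 3.4** *For $2W<p\le M$,*

$$Y(p)\le\sum_{i\in L:\ b_i>p-2W}\frac{b_i+3W}{p-W}\Big[\mathbb E\,g_i^L+\frac1{p-2W}\int_{(b_i,M]}(a-p+3W)\,d\nu(a)\Big].\tag{6}$$

**Proof.** Only generators with $b_i>p-2W$ contribute to $Y(p)$. Fix such an $i$, and let $\bar x_i\in\operatorname{supp}\mu_i$ have the largest intercept. For a bid $x_i\in\operatorname{supp}\mu_i$ with $a_i>p$, put $x_i':=\bar x_i$ if $a_i\le b_i+W$, and $x_i':=x_i$ otherwise. In both cases $x_i$ is lower than $x_i'$, we have $a_i'>b_i+W$, and

$$Q_i(x_i)\le\frac{b_i+3W}{p-W}\,Q_i(x_i').\tag{7}$$

In the first case (7) follows from (5). In the second case it holds because the factor exceeds one.

Apply Lemma 3.3 with $b=c+p$. Every $j\in H$ satisfies $a_j>\ell:=\max\{b_i,p-W\}$. By (D2), the $j$-th difference in the lemma is nonnegative whenever $a_j>\ell$. Therefore

$$\mathbf 1_{\{a_i>p\}}\,q_i(x_i',x_{-i})\le g_i^L+\sum_{j\in L}\mathbf 1_{\{a_j>\ell\}}\big[q_j(x_j^b,x_{-j})-q_j(x)\big].$$

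Take expectations, using independence, and apply (5) with $\tilde a_j=p-W$:

$$\begin{aligned}\int_{\{a_i>p\}}Q_i(x_i')\,d\mu_i&\le\mathbb E\,g_i^L+\sum_{j\in L}\int_{\{a_j>\ell\}}\big[Q_j(x_j^b)-Q_j(x_j)\big]\,d\mu_j\\&\le\mathbb E\,g_i^L+\int_{(\ell,M]}\frac{a-p+3W}{p-2W}\,d\nu(a).\end{aligned}$$

The last integrand is positive on $(b_i,M]$, so $\ell$ may be replaced by $b_i$. Combine this with (7) and sum over $i$. ∎

The right-hand side of (6) involves $\nu$ slightly below $p$. We therefore need a Gronwall-type lemma that tolerates a small look-ahead.

**Lemma 3.5** *Let $0<\omega\le1/(52n)$ and $\varepsilon\ge0$, and let at most $n$ points $\tau_i\in[0,\bar\tau]$ be given. Suppose that a bounded measurable function $u\ge0$ satisfies*

$$u(\tau)\le2\varepsilon+2\sum_{i:\ \tau_i<\tau+\omega}\Big[(\tau+\omega-\tau_i)\,u(\tau_i)+\int_0^{\tau_i}u\Big]\qquad(0\le\tau\le\bar\tau).\tag{8}$$

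*Then $u(t)\le4\varepsilon\exp\big(24\sqrt{n(t+1)}\big)$ for all $t\in[0,\bar\tau]$.*

**Proof.** Fix $t$ and put

$$\kappa:=4\sqrt{\frac n{t+1}},\qquad r(\tau):=\kappa+8\sum_ie^{-\kappa|\tau-\tau_i|},\qquad\psi(\tau):=\exp\Big(3\int_0^\tau r\Big)\quad(\tau\ge0).$$

Then $\kappa\le r\le12n$, and $|r'|\le\kappa r\le r^2$ almost everywhere. The function $\chi(\tau):=\psi(\tau)e^{-\kappa\tau}$ is increasing, and

$$\Big(\frac\chi r\Big)'=\chi\Big(3-\frac\kappa r-\frac{r'}{r^2}\Big)\ge\chi.$$

Hence $\int_0^\sigma\chi\le\chi(\sigma)/r(\sigma)$. For $\tau_i<\sigma$ it follows that

$$(\sigma-\tau_i)\psi(\tau_i)+\int_0^{\tau_i}\psi\ \le\ e^{\kappa\tau_i}\int_0^\sigma\chi\ \le\ \frac{e^{-\kappa(\sigma-\tau_i)}}{r(\sigma)}\,\psi(\sigma).$$

By the definition of $r$, the sum of these expressions over all $\tau_i<\sigma$ is at most $\psi(\sigma)/8$. Moreover, $\psi(\tau+\omega)\le e^{36n\omega}\psi(\tau)\le2\psi(\tau)$.

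Let $\Gamma$ be the supremum of $u/\psi$ on $[0,\bar\tau]$, which is finite. Taking $\sigma=\tau+\omega$, we obtain from (8) that $u\le2\varepsilon+\Gamma\psi/2$. Since $\psi\ge1$, this gives $\Gamma\le4\varepsilon$. Finally,

$$\log\psi(t)\le3\kappa t+\frac{48n}{\kappa}\le24\sqrt{n(t+1)}.\qquad∎$$

**Proof of Theorem 2.2.** We first choose a level below which (6) never looks. The $n+1$ intervals

$$(m-2kW,\ m-2kW+2W]\qquad(k=0,\dots,n)$$

are disjoint, so one of them contains none of the $n$ numbers $b_i+2W$. Let $p_0$ be its left end. Then $158nW\le p_0\le m$. For $p\ge p_0$, every index occurring in (6) satisfies $b_i+2W>p_0$, and hence $b_i>p_0$.

For $p,b_i\ge158W$ we have

$$\frac{b_i+3W}{p-W}\le\frac{2b_i}{p},\qquad\frac{b_i+3W}{(p-W)(p-2W)}\le\frac{2b_i}{p^2}.$$

Integrate by parts in (6) and multiply by $(p/M)^2$. For $p_0\le p\le M$ this yields

$$\frac{p^2}{M^2}Y(p)\le2\varepsilon_L+2\sum_{i:\ b_i>p-2W}\frac{b_i}{M^2}\Big[(b_i-p+3W)Y(b_i)+\int_{b_i}^MY(a)\,da\Big].\tag{9}$$

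Now substitute

$$\tau=\log\frac Mp,\qquad u(\tau)=\frac{p^2}{M^2}Y(p),\qquad\bar\tau=\log\frac M{p_0},\qquad\omega=\frac{3W}{p_0}\le\frac1{52n},$$

and put $\tau_i=\log(M/b_i)\in[0,\bar\tau]$ for those $i$ with $b_i>p_0$. Each index in (9) satisfies $\tau_i-\tau<2W/b_i<\omega$. Since $1-p/b_i\le\log(b_i/p)$, we also have

$$\frac{b_i-p+3W}{b_i}\le\tau+\omega-\tau_i,\qquad\frac{b_i}{M^2}\int_{b_i}^MY(a)\,da\le\int_0^{\tau_i}u.$$

Thus (9) implies (8) with $\varepsilon_L$ in place of $\varepsilon$. Lemma 3.5 with $t=\log(M/m)$ completes the proof. ∎

**Corollary 3.6** *Let $D$ be the expected total output. Under the assumptions of Theorem 2.2, with $L$ the set of all nodes,*

$$\sum_i\mathbb E[(\pi_i-c)q_i]\le(m+W)D+\frac{4\varepsilon M^2}{m}\exp\Big(24\sqrt{N\log(eM/m)}\Big).$$

**Proof.** Since $\pi_i-c\le m+W+(a_i-m)_+$, the left-hand side is at most $(m+W)D+\int_m^MY$. Now apply Theorem 2.2. ∎

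**Remark 3.7** Inequality (5) uses only deviations to lower bids. Theorem 2.2 therefore remains true if one adds to the profit a bounded term that does not decrease when the generator lowers its bid. An example is the scarcity rent $\hat q_i(\bar\lambda_i-\alpha_i-2\beta_i\hat q_i)_+$ of a generator at capacity, where $\bar\lambda_i=\inf\{\pi\ge0\mid R_i(S(\pi))\le\hat q_i\}$.

## 4 Application to existence and stability

From now on, $L$ is the set of all nodes.

### 4.1 Existence of solutions and dependence on the distribution

We use Glicksberg's theorem [7]: a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium.

**Proof of Theorem 1.1.** Suppose that $\mathbb E\,g_i>0$. By (D3) and (3), a large intercept $\alpha_i$ earns at least $(\alpha_i-\gamma_i-W)\,\mathbb E\,g_i$, whatever the rivals do. So generator $i$ has no optimal bid.

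Let $\varepsilon=0$ and $m=160NW$. By Theorem 2.2, every solution, and every solution with a cap of at least $c+m$, has $Y(m)=0$. Thus, almost surely, only bids with $\alpha_i\le c+m$ are dispatched. This proves the price bound.

By (D5) and Glicksberg's theorem, there is a solution with cap $c+m+2W$. Put $b:=c+m+W$ and replace each intercept $\alpha_i$ by $\min\{\alpha_i,b\}$. By (D4), the bids with intercept at most $c+m$ keep their outputs. By (D1), the other outputs remain zero. So all realized profits are almost surely unchanged.

It remains to check the deviations of a generator $i$ against the modified strategies.

- If $\alpha_i\le c+m$, the deviation earns the same as before, by (D4).
- If $c+m<\alpha_i\le b+W$, its output does not increase, by (D2). Its profit is an increasing function of $q_i$, with derivative at least $m-2W$. So it earns no more than before.
- If $\alpha_i\ge b+W$, it sells nothing, by (D3). So it earns the same as the intercept $b+W$.

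The modified strategies therefore form a solution without cap. ∎

The solution just constructed has intercepts at most $c+161NW$. Let $\operatorname{Sol}(P)$ be the set of all solutions with this property, and let $\mathcal P$ be the set of demand distributions with $\varepsilon=0$.

**Corollary 4.1** *The set $\operatorname{Sol}(P)$ is nonempty for each $P\in\mathcal P$, and the following statements hold.*

*(i) Let $P_k\in\mathcal P$ converge weakly to $P$. Then $P\in\mathcal P$, every sequence $\mu^k\in\operatorname{Sol}(P_k)$ has weak cluster points, and all of them lie in $\operatorname{Sol}(P)$. This applies almost surely to the empirical distributions of any $P\in\mathcal P$.*

*(ii) Let $P,P'\in\mathcal P$ have Wasserstein distance $\rho$ of order one with respect to $\|\cdot\|_1$. If $\mu\in\operatorname{Sol}(P')$ is played under $P$, no generator can gain more than $4(c+164NW)\rho$ by deviating.*

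**Proof.** The feasible demands without a pivotal generator form a closed set, so $\mathcal P$ is weakly closed. All strategies in question live on one compact set. By (D3), only deviations with $\alpha_i\le c+162NW$ need to be considered. For these, the profits are bounded and continuous in $(x,d)$, so the equilibrium inequalities pass to weak limits. This proves (i). By (D5), the same profits are Lipschitz in $d$ with constant $2(c+164NW)$, which gives (ii). ∎

### 4.2 Pure solutions under private cost information

Under partial bidding, an arbitrarily small amount of private cost information makes randomization unnecessary.

**Corollary 4.2** *Consider partial bidding. Let the $\gamma_i$ be independent of each other and of $d$, with atomless distributions on $[0,c]$, and let $\gamma_i$ be known only to generator $i$. The game without cap has a Bayesian equilibrium in bounded pure strategies $\alpha_i(\gamma_i)$ if and only if $\varepsilon=0$.*

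**Proof.** Necessity follows as before. Let $\varepsilon=0$. A Bayesian game with independent types, compact metric type and action spaces and continuous payoffs has an equilibrium in randomized strategies [13, Theorem 1]. Apply this with the cap used in the proof of Theorem 1.1. Each bid in the support of the resulting bid distribution is optimal for some $\gamma_i\le c$. Hence (5) holds, and so does Theorem 2.2. The truncation in Section 4.1 then gives an equilibrium without cap. We make its strategies pure one at a time.

The expected profit of $i$ is affine in $\gamma_i$ with slope $-Q_i(\alpha_i)$. Its maximum is convex in $\gamma_i$, and so differentiable at almost every type. At such a type, all optimal bids have the same $Q_i$. By (D2), two of them have almost surely the same output, so their profits differ by $Q_i$ times the difference of the intercepts. The optimal bid is therefore unique unless $Q_i=0$.

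Let $z$ be the smallest intercept with $Q_i(z)=0$, and replace all higher bids of $i$ by $z$. Almost every type now plays its smallest optimal bid. By (D1) and (D2), the dispatch is almost surely unchanged. By (D2), a deviation $\alpha_j\ge\gamma_j$ of a rival earns no more than before.

Finally, a deviation $\alpha_j<\gamma_j$ is dominated by the bid $\gamma_j$. Indeed, its profit is

$$\frac{(\pi_j-\gamma_j)^2-(\alpha_j-\gamma_j)^2}{4\delta_j}.$$

This can be positive only if $q_j>0$ and $\pi_j>\gamma_j$. In that case $\pi_j\le\lambda_j$, and Lemma 3.1 gives $R_j(S(\pi_j))\ge q_j\ge(\pi_j-\gamma_j)/(2\delta_j)$. By (4), the bid $\gamma_j$ sells at least $(\pi_j-\gamma_j)/(2\delta_j)$, and so earns at least $(\pi_j-\gamma_j)^2/(4\delta_j)$. Each step thus preserves the equilibrium. ∎

### 4.3 Sharpness of the estimates and the number of scenarios

The following constructions use *one-way lines*, whose flow is restricted to an interval $[0,v]$. Such a line is an ordinary line of capacity $v/2$ after the demands at its ends have been shifted by $\pm v/2$. The examples therefore belong to the model of Section 2, with some negative demands. A *load node* is a node without generation.

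**Proposition 4.3** *Consider partial bidding with $\gamma=0$.*

*(a) For every $N$ divisible by 3, there is a market with $\varepsilon=0$ in which every solution sells all energy at prices of at least $(N-27)W/48$.*

*(b) Let $t=\log(M/m)\in(0,N]$ and $J:=\lfloor\sqrt{Nt}/4\rfloor\ge2$. For all sufficiently small $W$, there is a market with $N$ nodes and cap $M$ in which pivotal generators occur with probability at most $2^{1-J}$, and every solution sells all energy at intercepts above $m$. Moreover, $Y(m)\ge2^{J-1}\varepsilon>0$.*

*(c) Let $0<\varepsilon\le1/16$. For all sufficiently small $W$, there is a market with five nodes, total output 1, cap 1 and this value of $\varepsilon$, in which every solution has a total expected profit of at least $\sqrt\varepsilon/5$.*

**Proof.** (a) Take $K=N/3$ pairs of generators with $\hat q_i=4$ and $\delta_i=1/2$, so that $W=4$. Add $K$ load nodes. The $k$-th load node is fed by one-way lines of capacity 4 from the members of pair $k$, and of capacity 1 from every other generator. In scenario $k$, which has probability $1/K$, it demands $2K+2$ units. Since $2K+6$ units can be delivered, no generator is pivotal.

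Let $\ell$ be the lowest intercept in the supports of these generators, and let it belong to $i$. If $i$ bids $\ell+1$, it sells one unit in each scenario belonging to another pair. Otherwise a member of that pair would produce more than 2 at a marginal bid above $\ell+2$, while the marginal bid of $i$ would be below $\ell+2$. Optimality of $\ell$ therefore requires

$$(K-1)\big(\ell+\tfrac32\big)\le(K-1)\big(\ell+\tfrac12\big)+4\ell+8.$$

Hence $\ell\ge(K-9)/4=(N-27)W/48$.

(b) Put $\eta=t/(2J)$ and $k=\lceil4J/t\rceil$, so that $k\eta\ge2$. Take $J$ layers of $k$ generators each, with capacity 1 and $\delta_i=W/2$. For each generator $j$ in a layer $l<J$, add a load node $v_j$. It is fed by one-way lines of capacity 1 from $j$ and from every generator of layer $l+1$. This uses at most $2kJ\le8J^2/t+2J\le N$ nodes. Any remaining nodes are isolated and idle.

Define $V_l=V_1(k\eta)^{l-1}$ with $V_1+\dots+V_J=1$. Then $V_1\le2^{1-J}$. There are two kinds of scenarios.

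- With probability $V_1$, each node of layer 1 demands one unit.
- For each $j$ in a layer $l<J$, with probability $\eta V_l$, the node $v_j$ demands $k$ units.

The scenarios of the second kind belonging to layer $l$ have total probability $V_{l+1}$. They have no pivotal generator, so $\varepsilon=kV_1$. A generator in layer $l$ can sell at most $(1+\eta)V_l$ in expectation.

Let $z_l$ be the lowest intercept in the supports of layer $l$, and put $z_0=M$. A generator in layer $l$ that bids $z_{l-1}-W$ sells one unit with probability at least $V_l$. For $l=1$ this holds because it is pivotal. For $l>1$ it holds because, at a load node $v_j$ of the preceding layer, any unsold part of its unit would have to be supplied by the more expensive generator $j$. Comparing profits gives

$$(z_l+W)(1+\eta)\ge z_{l-1}-W.$$

This inequality is trivial if $z_{l-1}<W$. It follows that

$$z_l\ge M(1+\eta)^{-J}-2JW\ge Me^{-t/2}-2JW>m$$

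for small $W$. Hence $Y(m)=k=\varepsilon/V_1$.

(c) Put $\eta=\sqrt\varepsilon$ and take three generators with capacity 1 and $\delta_i=W/2$. One unit is demanded in each of three scenarios:

- with probability $\eta^2$, at the node of generator 1;
- with probability $\eta$, at a load node fed by one-way lines from generators 1 and 2;
- with the remaining probability, which exceeds $1/2$, at a load node fed likewise by generators 2 and 3.

If all intercepts of generator 1 are at least $1/2$, then generator 2 can earn $\eta(1/2-W)$. Otherwise, some $a<1/2$ is optimal for generator 1. Let $\theta$ be the probability that $\alpha_2>a-W$. Comparison with the bid 1 gives $\eta^2\le(a+W)(\eta^2+\eta\theta)$, and so $(a+W)\theta\ge\eta(1/2-W)$. By bidding $(a-2W)_+$, generator 3 earns at least

$$\tfrac12(a-2W)\theta\ge\tfrac12\big(\eta(\tfrac12-W)-3W\big).$$

For small $W$, both bounds exceed $\eta/5$. All profits are nonnegative, and the claim follows. ∎

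For $\log2\le t\le N$, estimate (1) reads $Y(m)\le\varepsilon\,e^{O(\sqrt{Nt})}$. By (b), only the constant in this exponent can be improved.

For fixed $N$, $M$ and $D$, and $W=O(\sqrt\varepsilon)$, Corollary 3.6 bounds the expected payment in excess of $c$ by $\varepsilon^{1/2-o(1)}$ as $\varepsilon\to0$. By (c), the exponent $1/2$ is optimal. Consequently, the power 2 in (1) cannot be lowered.

We can now determine how many scenarios are needed to recognize a market with high prices.

**Corollary 4.4** *Consider the cap $c+M$ with $M\ge320NW$.*

*(i) Let the total output be at most $\bar D>0$ almost surely. If some solution has $Y(M/2)\ge\theta\bar D$, then a random scenario has a pivotal generator with probability at least $\theta e^{-32\sqrt N}/16$.*

*(ii) For every $N\ge93$, there is a market with $c=0$ and arbitrarily small $W/M$ with the following property. Every solution sells all energy at prices above $M/2$. Yet, with probability at least $1/2$, every solution for the empirical distribution of $K\le e^{\sqrt N/7}/8$ independent scenarios sells all energy at prices of at most $161NW$.*

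**Proof.** (i) Estimate (1) gives $Y(M/2)\le16\varepsilon e^{32\sqrt N}$. By (D3), $\sum_ig_i\le\bar D$. So $\varepsilon$ is at most $\bar D$ times the probability in question.

(ii) Use Proposition 4.3(b) with $t=\log2$. The only scenario with a pivotal generator has probability at most $2^{1-J}\le4e^{-\sqrt N/7}$. With probability at least $1/2$, it is absent from the sample. Theorem 2.2 then applies to the empirical distribution with $\varepsilon=0$. ∎

By (i), inspecting $e^{O(\sqrt N)}/\theta$ scenarios for pivotal generators distinguishes such a market from any market with $\varepsilon=0$, at any fixed confidence level. No other use of the sample improves the order $\sqrt N$. Indeed, the sample in (ii) is within total variation distance $1/2$ of a sample from the distribution conditioned on the absence of pivotal generators.

### 4.4 Two small examples

The first example shows that Theorem 1.1 is false for pure solutions.

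**Example 4.5** Take two nodes, generation and line capacities 10, $\beta=\delta=(1/2,1/2)$ and $\gamma=(3,0)$. Node 1 demands 1 or 10 units with equal probability, and node 2 demands nothing. Then $\varepsilon=0$.

Suppose that $\alpha$ is a pure solution, and put $\Delta=\alpha_1-\alpha_2$ and $m_i=\alpha_i-\gamma_i$. Each generator can earn a positive profit by bidding $\gamma_i$, so $|\Delta|<10$. In a given scenario, the derivative of $\varphi_i$ with respect to $\alpha_i$ is $(q_i-m_i)/2$ while both generators produce, and $q_i$ otherwise. Hence $m_i>0$, since otherwise a small increase of $\alpha_i$ would pay.

If $\Delta=\pm1$, the derivative for the higher bidder jumps upwards, which is impossible at a maximum. So both expected profits are differentiable, and their derivatives vanish. But the difference of the two derivatives, summed over the scenarios, equals

$$\tfrac52-\Delta\quad(\Delta<-1),\qquad3-2\Delta\quad(|\Delta|<1),\qquad\tfrac12-\Delta\quad(\Delta>1).$$

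It never vanishes, so there is no pure solution.

Our results cover the linearized power flow model on acyclic networks, where it coincides with the transport model. The second example shows that Theorem 1.1 fails once Kirchhoff's loop law is imposed on a cycle.

**Example 4.6** Take nodes $0,1,2$. The lines $01$ and $02$ have reactance 1 and capacity 4. The line $12$ has reactance 3 and ample capacity. Net withdrawals $w_1,w_2$ then cause the flows $(4w_1+w_2)/5$ and $(w_1+4w_2)/5$ on the first two lines.

Node 0 has no generator and the demand $-6$. Generators 1 and 2 have capacity 4, $\gamma_i=1$ and $\beta_i=\delta_i=1/800$, so that $W=1/100$. The demands $(d_1,d_2)$ are $(6,0)$ or $(0,6)$ with equal probability. Within the generation bounds, feasibility means

$$4q_1+q_2\ge4\quad\text{in scenario 1},\qquad q_1+4q_2\ge4\quad\text{in scenario 2}.$$

Neither generator is pivotal. In scenario $i$, generator $i$ sells at most one unit. It sells a positive amount if $\alpha_i\le\alpha_j$. If $\alpha_i+W\le4\alpha_j$, it sells one unit and its rival $j$ sells nothing.

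Suppose that a solution exists. Let $\ell$ be the lowest intercept in the two supports, say that of generator 1. This bid is dispatched and cannot make an expected loss, so $\ell\ge1-W$. Let $\theta$ be the probability that $\alpha_2>4\ell-W$. The bid $\ell$ earns at most $\ell(1+4\theta)/2$.

The bid $4\ell-W$ earns at least $(4\ell-W-1)/2\ge5\ell/4$. The bid $16\ell-5W$ earns at least $\theta(16\ell-5W-1)/2\ge5\theta\ell$. The mean of these two lower bounds exceeds $\ell(1+4\theta)/2$, which contradicts the optimality of $\ell$.
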